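# The price of calendar aging in degradation-aware battery optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online resource allocation with calendar aging, a model of battery operation in which even an idle round consumes the resource. We determine the optimal competitive ratio exactly. Attaining it requires randomization, and it is exponentially smaller than the best deterministic ratio when calendar aging uses most of the resource. In contrast to standard online allocation, no algorithm with a finite competitive ratio is no-regret on i.i.d. requests. For every attainable ratio, we give an algorithm whose guaranteed share of the i.i.d. optimum is within a factor $1-\delta/2$ of the best possible, where $\delta$ is the ratio of idle to peak degradation. We also determine the exact tradeoff between consistency and robustness under untrusted advice.

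## I. Introduction

A battery energy storage system (BESS) loses health when it cycles and also, more slowly, when it rests. The second effect, calendar aging, makes patience costly. If prices stay as they are, it may be best to use the battery hard and retire it early. If prices rise, a retired battery misses the gain. The operator must therefore choose the lifetime of the asset, as well as its dispatch, without knowing the future.

Umenberger and Osguthorpe Rasmussen [1] cast this problem as online resource allocation with a positive minimum consumption per round. They seek three properties: no regret on i.i.d. requests, a small competitive ratio on adversarial requests, and safe use of advice. Without calendar aging, one algorithm attains the first two optimally [2]. We show that calendar aging puts them in conflict, and we quantify that conflict.

### A. Contributions

Take the peak degradation per round as the unit. Let $\delta$ be the degradation of an idle round and $\rho\in(\delta,1)$ the resource available per round. Define $\alpha^\star$ by

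$$\int_0^{\alpha^\star}(1-\delta)^{\lfloor u\rfloor}\,du=\frac1\rho. \tag{1}$$

1. **The optimal competitive ratio is $\alpha^\star$** (Theorems 2 and 3). The ratio in [1] is $\alpha_{\det}=(1-\delta)/(\rho-\delta)$, whose growth as $\rho\downarrow\delta$ is tentatively attributed there to the problem itself. In that limit $\alpha^\star=\Theta(\log\alpha_{\det})$.

2. **Robustness costs revenue on i.i.d. requests** (Theorems 1–3). Let $\ell^\star(\alpha)$ be the least fraction of the optimum that an $\alpha$-competitive algorithm must lose on its worst i.i.d. input. For every $\alpha\ge\alpha^\star$,
$$0<\frac{\alpha^\star-1/\rho}{\alpha}\;\le\;\ell^\star(\alpha)\;\le\;\frac{\alpha^\star-1/\rho+\delta/(2\rho)}{\alpha}. \tag{2}$$
The algorithm behind the upper bound is also no-regret against schedules that keep the battery in service throughout.

3. **The optimal robustness of a $(1+\epsilon)$-consistent algorithm is $\max\{\alpha^\star,(1+1/\epsilon)(\alpha^\star-1)\}$** (Theorem 4). For small $\epsilon$, no deterministic algorithm with this consistency has finite robustness.

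The first and third results are exact. The numerators in (2) differ by less than $1/2$, and we do not close that gap.

### B. Organization

§II gives the model and §III discusses earlier work. §IV treats algorithms without advice, and §V adds advice. Proofs are in the appendices.

## II. Preliminaries

### A. Online resource allocation problem

There are $T$ rounds and a resource $B=\rho T$, the total degradation the battery can sustain. In round $t$ the agent sees a request $\gamma_t=(f_t,b_t,\mathcal X_t)$ and picks $x_t\in\mathcal X_t$. It earns $f_t(x_t)$ and consumes $b_t(x_t)$.

**Assumption 1** (Boundedness and calendar aging). Every request satisfies $0\le f\le1$ and $\delta\le b\le1$, and has an idle action $0\in\mathcal X$ with $b(0)=\delta$. The set $\{(f(x),b(x)):x\in\mathcal X\}$ is compact. The parameters $T$ and $0<\delta<\rho<1$ are known.

The upper bounds fix the units, and no convexity is assumed. A *schedule* consists of a lifetime $\tau\le T$ and actions $x_1,\dots,x_\tau$ with $\sum_{t\le\tau}b_t(x_t)\le B$. After round $\tau$ the battery is retired and earns nothing. In [1], retirement happens when the resource runs out. Permitting it earlier gives no advantage, since idling never loses reward.

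### B. Offline solution and dual problem

For a request sequence $\Gamma$, let $\mathrm{OPT}$ be the largest reward of any schedule. Let $\mathrm{SURV}\le\mathrm{OPT}$ be the largest reward of a schedule with $\tau=T$. For $\lambda\ge0$ put

$$f_t^*(\lambda)=\max_{x\in\mathcal X_t}\{f_t(x)-\lambda b_t(x)\},\qquad M_t=f_t^*(0).$$

To *play opportunity cost $\lambda$* is to choose a maximizer, with ties broken by a fixed measurable rule. The function $f_t^*$ is convex and 1-Lipschitz, and

$$f_t^*(\lambda)\ge\max\{-\delta\lambda,\;M_t-\lambda\}. \tag{3}$$

A schedule with lifetime $\tau$ earns at most

$$\lambda B+\sum_{t\le\tau}f_t^*(\lambda). \tag{4}$$

Because $f_t^*$ can be negative, extending this sum to all $T$ rounds bounds $\mathrm{SURV}$ but need not bound $\mathrm{OPT}$. For example, take $\mathcal X_t=[0,1]$, $f_t(x)=x$ and $b_t(x)=\delta+(1-\delta)x$. Then $\mathrm{OPT}\ge\lfloor\rho T\rfloor$, whereas $\mathrm{SURV}=T/\alpha_{\det}$ is smaller by $\Theta(T)$.

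### C. Measures of performance

Algorithms may randomize. The adversary knows the algorithm but fixes $\Gamma$ without seeing its random choices. Write $\mathrm{ALG}$ for the algorithm's reward.

**Definition 1.** An algorithm is *$\alpha$-competitive* if $\mathrm{OPT}-\alpha\,\mathbb E[\mathrm{ALG}]\le o(T)$ uniformly over $\Gamma$.

**Definition 2.** An algorithm has *loss* at most $\ell$ if $\mathbb E[(1-\ell)\mathrm{OPT}-\mathrm{ALG}]\le o(T)$ uniformly over i.i.d. request distributions. It is *no-regret* if this holds with $\ell=0$. The infimum of the loss over $\alpha$-competitive algorithms is $\ell^\star(\alpha)$.

## III. Related work

### A. Degradation-aware BESS optimization

Pricing degradation inside the dispatch problem is common practice; see the review [3]. The price is estimated from past revenue in [4], [5], without performance guarantees.

The closest work is [1], which gives a deterministic $\alpha_{\det}$-competitive algorithm and states an $O(\sqrt{T\log T})$ regret bound for it. The weak duality step of that bound sums $f_t^*$ over all $T$ rounds, so we read it as a guarantee against $\mathrm{SURV}$. Theorem 3 shows that the two guarantees cannot hold together against $\mathrm{OPT}$, for any algorithm.

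### B. Online resource allocation

For $\delta=0$, dual mirror descent is no-regret and has the optimal ratio $1/\rho$ [2], [6]. We use its pacing update, and our lower bounds adapt the rising-value instances of [6]. A conflict between stochastic and adversarial guarantees is known for AdWords [7], where it limits the value of the ratio. Here no-regret excludes every finite ratio, even one that depends on $\delta$ and $\rho$.

Three other ideas have precedents.

- Learning the best reward per unit of consumption is the subject of renewal optimization [8].
- Spare units that age slowly while they wait are the warm standbys of reliability theory, where shorter-lived units are used first [9]. Our simulated fleet is such a system.
- Changing strategy after a failed performance test is familiar from bandits [10].

### C. Learning-augmented algorithms

Consistency and robustness were formalized in [11]. Optimal tradeoffs are known for single-leg revenue management [12], and predicted shadow prices are studied in [13]. Mixing advice with a robust algorithm is a standard device, used for knapsack in [14]. These allocation models have no calendar aging. The learning-augmented algorithm of [1] does allow it, but comes with no bound on its competitive ratio.

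## IV. Robust algorithm

### A. Additional notation

Write $q=1-\delta$, $\theta=1-\delta/2$, $\eta=T^{-1/2}$ and $R_T=\sqrt{T\log T}$. Constants in $O(\cdot)$ depend only on $\delta$ and $\rho$. Define

$$w(u)=q^{\lfloor u\rfloor},\qquad W(m)=\int_0^m w(u)\,du,\qquad K=\lceil\alpha^\star\rceil,\qquad \Lambda=\alpha^\star-1/\rho .$$

Thus $W(\alpha^\star)=1/\rho$. We have $\Lambda>0$ because $W(m)<m$ for $m>1$. Since $W(a+1)=1+qW(a)$,

$$\delta W(a)+\int_a^{a+1}w(u)\,du=1\qquad\text{for all }a\ge0. \tag{5}$$

The function $W$ linearly interpolates the concave function $(1-q^m)/\delta$ at the integers. Hence

$$\frac{\ln(1-\delta/\rho)}{\ln(1-\delta)}\le\alpha^\star\le\left\lceil\frac{\ln(1-\delta/\rho)}{\ln(1-\delta)}\right\rceil .$$

For $n\ge1$, the *pooled weight* is $w_n(u)=W(n)/n$ for $u<n$ and $w_n(u)=w(u)$ otherwise. We estimate the optimal reward per unit of resource by $\hat v_1=0$ and, for $t\ge2$,

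$$\hat v_t=\min_{0\le\lambda\le1/\rho}\Big\{\lambda+\frac1\rho\Big(\frac1{t-1}\sum_{j<t}f_j^*(\lambda)\Big)^{+}\Big\}\in[0,1/\rho].$$

The *target* for an interval $I$ of rounds is

$$Z(I)=\max\Big\{\sum_{t\in I}M_t,\;\theta\sum_{t\in I}\hat v_t\Big\}.$$

### B. A robust algorithm

Algorithm 1 simulates a fleet of batteries indexed by $u\in[0,\alpha^\star)$ and follows a random one. A single multiplier paces the fleet's $w$-weighted degradation at one unit per round. The weighted resource is $W(\alpha^\star)B=T$, so some copy survives almost to the end.

The weights are chosen to satisfy (5). However many copies remain, the fleet can afford to run the last unit mass of them at peak degradation while the others idle.

Unequal opportunity costs can waste revenue on i.i.d. requests. All copies therefore start in a *pool* with a common opportunity cost, and the pool shrinks only when revenue falls behind the target.

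**Algorithm 1** (Weighted fleet). Let $\Delta=C_0R_T$, with the constant $C_0$ chosen in Appendix I-C. Give each copy resource $B$. Set $\mu_1=0$ and $N=K$, start a phase, and draw $U$ uniformly from $[0,\alpha^\star)$. In each round $t$:

1. Retire every copy with less than one unit of resource. The other copies are *live*.
2. Set $n_t=\min\{N,\alpha^\star\}$. Each live copy $u$ chooses $x_t(u)$ by playing opportunity cost $\mu_tw_{n_t}(u)$. The real battery does what copy $U$ does.
3. Compute
$$F_t=\int_{\rm live}f_t(x_t(u))\,du,\qquad G_t=\int_{\rm live}w(u)\,b_t(x_t(u))\,du,$$
and set $\mu_{t+1}=(\mu_t+\eta(G_t-1))^+$.
4. Let $I$ be the rounds of the current phase so far. If $N>1$ and $\sum_{j\in I}F_j<Z(I)-\Delta$, decrease $N$ by one and start a new phase.

Copies with the same $\lfloor u\rfloor$ behave identically, so step 2 solves at most $K$ dispatch problems. Computing $\hat v_t$ is a one-dimensional convex problem.

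The second ingredient gives up robustness. It caps the opportunity cost so that the battery retires early when that is profitable.

**Algorithm 2** (Capped pacing). Set $\phi_1=0$. While at least one unit of resource remains, play opportunity cost $\min\{\phi_t,\hat v_t\}$ and set $\phi_{t+1}=(\phi_t+\eta(b_t(x_t)-\rho))^+$.

For $\alpha\ge\alpha^\star$, the algorithm $\mathrm{ROB}_\alpha$ runs Algorithm 1 with probability $\alpha^\star/\alpha$ and Algorithm 2 otherwise.

**Remark 1.** Suppose a plant can be split into separately dispatched blocks, each a scaled copy of the battery with its own state of health. Then $K+1$ suitably sized blocks earn the expected reward of $\mathrm{ROB}_\alpha$ with certainty. In such a plant, randomization amounts to wearing the blocks out at different rates.

### C. Stochastic i.i.d. request model

**Theorem 1** (Stochastic guarantee). For every $\alpha\ge\alpha^\star$ and every i.i.d. request distribution,

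$$\mathbb E[\mathrm{ROB}_\alpha]\ge\max\left\{\Big(1-\frac{\Lambda+\delta/(2\rho)}{\alpha}\Big)\mathbb E[\mathrm{OPT}],\;\mathbb E[\mathrm{SURV}]\right\}-O(R_T).$$

Algorithm 2 alone earns at least $\mathbb E[\mathrm{OPT}]-O(R_T)$ in expectation.

The proof is in Appendix I-C. Its main step shows that every distribution has a pool size at which the fleet meets the target in expectation, whatever the multiplier and however many copies outside the pool have retired. With high probability the pool never shrinks below that size. Each earlier phase falls short by only $O(R_T)$.

### D. Adversarial request model

**Theorem 2** (Competitive ratio). For every $\alpha\ge\alpha^\star$ and every request sequence,

$$\mathbb E[\mathrm{ROB}_\alpha]\ge\frac1\alpha\sum_{t=1}^TM_t-O(R_T).$$

In particular, $\mathrm{ROB}_\alpha$ is $\alpha$-competitive.

The proof is in Appendix I-B. The benchmark $\sum_tM_t\ge\mathrm{OPT}$ is the reward of a battery that never wears out.

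### E. Necessity

**Theorem 3** (Lower bounds). Every $\alpha$-competitive algorithm, randomized or not, has $\alpha\ge\alpha^\star$ and loss at least $\Lambda/\alpha$. This holds even when all requests have $\mathcal X_t=[0,1]$ and affine $f_t$ and $b_t$.

The proof is in Appendix II-A. A competitive algorithm must keep enough health in reserve for a run of price increases that could begin at any time. If prices stay constant, calendar aging consumes part of that reserve.

Theorems 1–3 together prove (2). The share of $\mathrm{OPT}$ guaranteed by Theorem 1 is $1-\alpha^\star/\alpha+\theta/(\rho\alpha)$. The ceiling from Theorem 3 is the same expression with $\theta$ replaced by 1. This gives the following.

**Corollary 1.** Among $\alpha$-competitive algorithms, the share $1-\ell$ guaranteed by $\mathrm{ROB}_\alpha$ is within a factor $1-\delta/2$ of the best possible. If $\delta\to0$ with $\chi=\delta/\rho\in(0,1)$ fixed, then

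$$1-\ell^\star(\alpha^\star)\longrightarrow\frac{\chi}{\ln(1/(1-\chi))}.$$

Here $\chi$ is the fraction of the resource that idling alone would consume. If instead $\delta\to0$ with $\rho$ fixed, then $\alpha^\star\to1/\rho$ and the loss vanishes, in agreement with [2].

### F. Relationship to existing algorithms

We always have $\alpha^\star<\alpha_{\det}$. To see this, let $a=\alpha_{\det}>1$, so that $\rho=\delta+q/a$. Then (5) gives

$$1=\delta W(a)+q\int_{a-1}^aw<\delta W(a)+qW(a)/a=\rho W(a).$$

Algorithm 1 thus improves on the ratio of [1] with the same order of regret against $\mathrm{SURV}$. No deterministic algorithm can do so.

**Proposition 1** (Deterministic algorithms). A deterministic algorithm with a finite competitive ratio $\alpha$ has $\alpha\ge\alpha_{\det}$ and loss at least $1-1/(\rho\alpha_{\det})$.

The proof is in Appendix II-B.

**Example 1.** Let $\delta=0.1$ and $\rho=0.125$. Then $\alpha_{\det}=36$ and $\alpha^\star\approx15.3$.

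| Algorithm | Competitive ratio | Worst-case share of the i.i.d. optimum |
|---|---|---|
| Any deterministic algorithm with finite ratio | at least 36 | at most $2/9$ |
| $\mathrm{ROB}_{36}$ | 36 | at least 0.786 (ceiling 0.798) |
| $\mathrm{ROB}_{\alpha^\star}$ | 15.3 | at least 0.497 (ceiling 0.524) |

## V. Learning-augmented algorithm

### A. Additional notation

As in [1], the advice is an arbitrary online algorithm run on its own simulated battery. Let $\mathrm{ADV}$ be its reward. An algorithm is *$(1+\epsilon)$-consistent* if $\mathrm{ADV}-(1+\epsilon)\mathbb E[\mathrm{ALG}]\le o(T)$ uniformly over requests and advice. It is *$\alpha$-robust* if it is $\alpha$-competitive whatever the advice.

### B. Consistent algorithm

**Algorithm 3.** Given $\epsilon>0$, set

$$\alpha_\epsilon=\max\{\alpha^\star,\;(1+1/\epsilon)(\alpha^\star-1)\}.$$

Run Algorithm 1 with probability $\alpha^\star/\alpha_\epsilon$, and follow the advice otherwise.

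### C. Algorithm properties

**Theorem 4** (Consistency and robustness). Algorithm 3 is $(1+\epsilon)$-consistent and $\alpha_\epsilon$-robust. No $(1+\epsilon)$-consistent algorithm is $\alpha$-robust for any $\alpha<\alpha_\epsilon$. If $1+\epsilon<\rho\alpha_{\det}$, no deterministic $(1+\epsilon)$-consistent algorithm has finite robustness.

The proof is in Appendix III. The theorem assumes no positive lower bound on reward per unit of degradation. In that case, [1, Remark 2] observes that its consistency constraints leave almost no freedom to depart from the advice. Theorem 4 shows that this obstacle is real for deterministic algorithms and that randomization removes it.

## VI. Conclusions

Under calendar aging, staying ready for high future prices costs revenue when prices are stationary. The single number $\alpha^\star$ gives the optimal competitive ratio and the optimal use of advice, and it determines this cost up to the gap in (2). Closing that gap remains open. Our lower bounds use widely separated prices, so the corresponding tradeoffs for a bounded price range are also open, as are those for requests that depend on the battery's state.

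## References

[1] J. Umenberger and A. Osguthorpe Rasmussen, "Robust and learning-augmented algorithms for degradation-aware battery optimization," arXiv:2601.17193, 2026.

[2] S. Balseiro, H. Lu, and V. Mirrokni, "The best of many worlds: Dual mirror descent for online allocation problems," *Operations Research*, 2023.

[3] N. Collath et al., "Aging aware operation of lithium-ion battery energy storage systems: A review," *Journal of Energy Storage*, 2022.

[4] K. Abdulla et al., "Optimal operation of energy storage systems considering forecasts and battery degradation," *IEEE Transactions on Smart Grid*, 2018.

[5] V. Kumtepeli et al., "Depreciation cost is a poor proxy for revenue lost to aging in grid storage optimization," *American Control Conference*, 2024.

[6] S. Balseiro and Y. Gur, "Learning in repeated auctions with budgets: Regret minimization and equilibrium," *Management Science*, 2019.

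[7] V. Mirrokni, S. Oveis Gharan, and M. Zadimoghaddam, "Simultaneous approximations for adversarial and stochastic online budgeted allocation," *SODA*, 2012.

[8] M. J. Neely, "Fast learning for renewal optimization in online task scheduling," *Journal of Machine Learning Research*, 2021.

[9] M. Finkelstein, N. K. Hazra, and J. H. Cha, "On optimal operational sequence of components in a warm standby system," *Journal of Applied Probability*, 2018.

[10] S. Bubeck and A. Slivkins, "The best of both worlds: Stochastic and adversarial bandits," *COLT*, 2012.

[11] T. Lykouris and S. Vassilvitskii, "Competitive caching with machine learned advice," *ICML*, 2018.

[12] S. Balseiro, C. Kroer, and R. Kumar, "Single-leg revenue management with advice," arXiv:2202.10939, 2022.

[13] L. An, A. A. Li, B. Moseley, and G. Visotsky, "Best of many in both worlds: Online resource allocation with predictions under unknown arrival model," arXiv:2402.13530, 2024.

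[14] M. Daneshvaramoli et al., "Near-optimal consistency-robustness trade-offs for learning-augmented online knapsack problems," *ICML*, 2025.

## Appendix I. Proofs for robust algorithm

We may assume $T\ge2$ and $B\ge1$.

### A. Pathwise properties of the fleet

In Algorithm 1, let $\tau$ be the last round with a live copy, and truncate all phases at $\tau$. There are at most $K$ phases. The fleet does not depend on $U$, so the expected reward on a given sequence is $\sum_{t\le\tau}F_t/\alpha^\star$.

**Lemma 1.** The following hold for every request sequence. The implied constants do not depend on $\Delta$.

(a) For $t\le\tau$, the live copies form an interval $[0,m_t)$ with $m_t\ge n_t$.

(b) The multipliers satisfy $\mu_t=O(1)$, and $\tau\ge T-O(\sqrt T)$.

(c) For every interval $I\subseteq[1,\tau]$,
$$\sum_{t\in I}F_t\ge\sum_{t\in I}L_t-O(\sqrt T),\qquad\text{where } L_t=\mu_t+\int_0^{m_t}f_t^*(\mu_tw_{n_t}(u))\,du.$$

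(d) Every phase $I$ with $N>1$ satisfies $\sum_{t\in I}F_t\ge Z(I)-\Delta-1/\rho$.

*Proof.* (a) A larger opportunity cost never gives larger degradation, as one sees by adding the two optimality inequalities. Equal costs give the same action. Each $w_n$ is nonincreasing, so by induction a copy is live whenever a copy with a larger index is. The pool only shrinks, so the copies in $[0,n_t)$ have identical histories. They are therefore all live if any copy is.

The pooled copies act alike and $\int_0^nw_n=W(n)$. Hence we also have

$$G_t=\int_0^{m_t}w_{n_t}(u)\,b_t(x_t(u))\,du\in[0,1/\rho]. \tag{6}$$

(b) Comparison with the idle action gives $\mu_tw_{n_t}(u)(b_t(x_t(u))-\delta)\le1$. Integrating gives $\mu_t(G_t-\delta/\rho)\le\alpha^\star$. So $G_t\le1$ whenever $\mu_t\ge\alpha^\star/(1-\delta/\rho)$. It follows that

$$\mu_t\le\bar\mu:=\frac{\alpha^\star}{1-\delta/\rho}+\frac1\rho\qquad\text{for all }t.$$

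The update gives $\sum_{t\le\tau}(G_t-1)\le\bar\mu/\eta$. If $\tau<T$, every copy has consumed more than $B-1$, so $\sum_{t\le\tau}G_t\ge(B-1)/\rho=T-1/\rho$. Thus $T-\tau\le1/\rho+\bar\mu\sqrt T$.

(c) By (6), $F_t=L_t+\mu_t(G_t-1)$. The update gives

$$\mu_{t+1}^2\le\mu_t^2+2\eta\mu_t(G_t-1)+\eta^2/\rho^2 .$$

Summing over $I$ yields $\sum_{t\in I}\mu_t(G_t-1)\ge-\bar\mu^2/(2\eta)-\eta T/(2\rho^2)$.

(d) The test in step 4 did not fire before the last round of the phase, and one round increases $Z$ by at most $1/\rho$. ∎

### B. Proof of Theorem 2

Suppose $N=1$. Then $w_{n_t}=w$ and $m_t\ge1$. Apply the first bound in (3) on $[0,m_t-1)$ and the second on $[m_t-1,m_t)$. By (5),

$$L_t\ge M_t+\mu_t\Big(1-\delta W(m_t-1)-\int_{m_t-1}^{m_t}w\Big)=M_t. \tag{7}$$

By Lemma 1(c), a phase $I$ with $N=1$ earns at least $\sum_{t\in I}M_t-O(\sqrt T)$. By Lemma 1(d), every other phase $I$ earns at least $\sum_{t\in I}M_t-O(R_T)$. Summing over phases and using Lemma 1(b) gives

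$$\sum_{t\le\tau}F_t\ge\sum_{t\le T}M_t-O(R_T).$$

Divide by $\alpha^\star$ and multiply by the probability $\alpha^\star/\alpha$ of running Algorithm 1. ∎

### C. Proof of Theorem 1

#### 1) Bounding the benchmarks

Define

$$h(\lambda)=\mathbb E[f_t^*(\lambda)],\qquad v=\min_{\lambda\ge0}\{\lambda+h(\lambda)^+/\rho\},\qquad \sigma=\inf_{\lambda\ge0}\{\rho\lambda+h(\lambda)\}.$$

The objective defining $v$ is at most $1/\rho$ at zero and at least $\lambda$ everywhere. Its minimum is therefore attained in $[0,1/\rho]$.

Apply Hoeffding's inequality on a grid of mesh $1/T$ and use the Lipschitz property. With probability $1-O(1/T)$,

$$\Big|\sum_{j\le t}\big(f_j^*(\lambda)-h(\lambda)\big)\Big|=O(\sqrt{t\log T})\quad\text{for all }t\le T\text{ and }\lambda\in[0,1/\rho]. \tag{8}$$

On this event $\sum_t|\hat v_t-v|=O(R_T)$. The same bound holds in expectation, because the terms are bounded. From (4) and (8),

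$$\mathbb E[\mathrm{OPT}]\le vB+O(R_T),\qquad \mathbb E[\mathrm{SURV}]\le\sigma T. \tag{9}$$

#### 2) Existence of a good pool size

**Lemma 2.** Let $V=\max\{\alpha^\star\sigma,\,h(0),\,\theta v\}$. There is $N^\star\in\{1,\dots,K\}$ such that, with $n=\min\{N^\star,\alpha^\star\}$,

$$\mu+\int_0^mh(\mu w_n(u))\,du\ge V\qquad\text{for all }\mu\ge0\text{ and }m\in[n,\alpha^\star]. \tag{10}$$

If $V=\alpha^\star\sigma$, we can take $N^\star=K$.

*Proof.* If $V=\alpha^\star\sigma$, take $N^\star=K$. Then $m=n=\alpha^\star$, and the left side of (10) equals $\alpha^\star(\rho\lambda+h(\lambda))$ at $\lambda=\mu/(\rho\alpha^\star)$. Otherwise, if $V=h(0)$, take $N^\star=1$ and argue as in (7). It remains to treat $V=\theta v$.

We have

$$v=\min_{\lambda\ge0}\;\max_{0\le k\le1/\rho}\{\lambda+kh(\lambda)\}.$$

The objective is continuous, convex in $\lambda$ and linear in $k$, and $k$ ranges over a compact interval. By the minimax theorem, some $k\in[0,1/\rho]$ satisfies $\lambda+kh(\lambda)\ge v$ for all $\lambda\ge0$. If $k<1$, then (3) gives $\lambda+h(\lambda)\ge h(0)\ge kh(0)\ge v$. We may therefore assume $1\le k\le1/\rho$. Together with (3), this yields

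$$h(\lambda)\ge\max\{(v-\lambda)/k,\;-\delta\lambda\}. \tag{11}$$

Put $r=\theta k$ and $N^\star=\lceil r\rceil$. Since $r<1/\rho<\alpha^\star$, we have $N^\star\le K$ and $r\le n\le m$.

Let $y:[0,m)\to[0,1]$ have integral $r$. At each $u$, combine the two bounds in (11) with weights $y(u)$ and $1-y(u)$. The left side of (10) is then at least $\theta v+\mu(1-c)$, where

$$c=\int_0^mw_n(u)\Big(\delta(1-y(u))+\frac{y(u)}k\Big)du .$$

It suffices to find such a $y$ with $c\le1$.

*Case 1: $m-n\ge r$.* Let $a=m-r$, and let $y$ be the indicator of $[a,m)$. Since $w$ is nonincreasing and $k\ge\max\{1,r\}$,

$$c=\delta W(a)+\frac1k\int_a^{a+r}w\;\le\;\delta W(a)+\frac1k\int_a^{a+k}w\;\le\;\delta W(a)+\int_a^{a+1}w=1 .$$

*Case 2: $j:=m-n<r$.* Let $y=1$ on $[n,m)$ and $y=(r-j)/n$ on $[0,n)$. If $j>0$, then $n<\alpha^\star$, so $n$ is an integer and $w\le q^n$ on $[n,m)$. Whether or not $j>0$, we get

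$$c\le\bar c(j):=\delta W(n)+(r-j)\Big(\frac1k-\delta\Big)\frac{W(n)}n+\frac{jq^n}k .$$

The function $\bar c$ is affine. When $n$ is an integer, $\bar c(r)=1-q^n+\theta q^n\le1$. So it is enough to prove $\bar c(0)\le1$, which is equivalent to

$$\psi(n):=\frac n{W(n)}-\delta n\;\ge\;\theta-\delta r. \tag{12}$$

If $N^\star=1$, then $\psi(1)=q\ge\theta(1-\delta k)$, which is (12).

Otherwise put $i=N^\star-1\ge1$, so that $i<r\le n\le i+1$. On $[i,i+1]$, the function $W$ is affine with positive slope and intercept $W(i)-iq^i\ge0$. Hence $\psi$ is concave there, and $\psi(n)\ge\min\{\psi(i),\psi(i+1)\}$.

At an integer $l$ we have $\psi(l)=lq^l/W(l)$, so $1/\psi(l)$ is the average of $q^{-1},\dots,q^{-l}$. For $l\in\{i,i+1\}$, this average is at most $(q^{-i}+q^{-i-1})/2$. Consequently

$$\psi(n)\ge q^{i-1}\frac{2q^2}{1+q}\ge\frac{2q^2}{1+q}-(i-1)\delta\ge1-\frac{3\delta}2-(i-1)\delta=\theta-\delta i .$$

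The second inequality uses $q^{i-1}\ge1-(i-1)\delta$ and $2q^2\le1+q$. The third uses $2q^2-(1+q)(1-3\delta/2)=\delta^2/2$. Since $i<r$, (12) follows. ∎

#### 3) Reward of Algorithm 1

The event $\{t\le\tau\}$ and the quantities $\mu_t,m_t,n_t$ are determined before $\gamma_t$ arrives. Lemma 2 therefore gives $\mathbb E[L_t\mid\gamma_1,\dots,\gamma_{t-1}]\ge V$ whenever $t\le\tau$ and $N=N^\star$.

By Lemma 1(b), $|L_t|=O(1)$. The Azuma–Hoeffding inequality and a union bound show that, with probability $1-O(1/T)$, all partial sums of

$$\mathbf 1_{\{t\le\tau\}}\big(L_t-\mathbb E[L_t\mid\gamma_1,\dots,\gamma_{t-1}]\big)$$

are $O(R_T)$ in absolute value. Work on the intersection of this event with (8). There are constants $C_1,C_2$, independent of $\Delta$, with the following properties.

- By Lemma 1(c), every interval $I\subseteq[1,\tau]$ on which $N=N^\star$ has $\sum_{t\in I}F_t\ge V|I|-C_1R_T$.
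- By (8), every interval $I$ has $\big|Z(I)-\max\{h(0),\theta v\}|I|\big|\le C_2R_T$.

Choose $C_0=C_1+C_2$. Then the test in step 4 never fires while $N=N^\star$, so every phase has $N\ge N^\star$.

A phase $I$ with $N>N^\star$ can occur only if $N^\star<K$, and then $V=\max\{h(0),\theta v\}$. By Lemma 1(d), such a phase also earns at least $V|I|-O(R_T)$. Summing over phases and using Lemma 1(b) gives $\sum_{t\le\tau}F_t\ge VT-O(R_T)$.

Rewards are nonnegative on the exceptional event. By (9), the expected reward of Algorithm 1 is thus at least

$$\max\Big\{\frac{\theta}{\rho\alpha^\star}\mathbb E[\mathrm{OPT}],\;\mathbb E[\mathrm{SURV}]\Big\}-O(R_T). \tag{13}$$

#### 4) Reward of Algorithm 2

For $0\le\lambda<v$, the definition of $v$ gives $h(\lambda)^+\ge\rho(v-\lambda)>0$. Hence

$$h(\lambda)+\rho\lambda\ge\rho v\qquad\text{for }0\le\lambda\le v. \tag{14}$$

The endpoint follows by continuity, or from $h(0)\ge0$ if $v=0$.

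Now let $\tau$ be the lifetime under Algorithm 2, and put $\nu_t=\min\{\phi_t,v\}$. The opportunity cost actually played is within $|\hat v_t-v|$ of $\nu_t$, so

$$f_t(x_t)\ge f_t^*(\nu_t)+\nu_tb_t(x_t)-2|\hat v_t-v| .$$

Both $\nu_t$ and the event $\{t\le\tau\}$ are determined before round $t$. By (14), the expected reward is at least

$$\mathbb E\Big[\rho v\tau+\sum_{t\le\tau}\nu_t(b_t(x_t)-\rho)\Big]-O(R_T). \tag{15}$$

Define $H(\phi)=\int_0^{\phi^+}\min\{s,v\}\,ds$ for $\phi\in\mathbb R$. Its derivative is 1-Lipschitz and $H(\phi^+)=H(\phi)$. Therefore

$$H(\phi_{t+1})\le H(\phi_t)+\eta\nu_t(b_t(x_t)-\rho)+\eta^2/2 .$$

Since $H(\phi)\ge v\phi-v^2/2$, the sum in (15) is at least $v\phi_{\tau+1}/\eta-O(\sqrt T)$.

Finally, $\phi_{\tau+1}/\eta\ge B-1-\rho\tau$. For $\tau=T$ this holds because the right side is negative. For $\tau<T$ it holds because $\phi_{\tau+1}/\eta\ge\sum_{t\le\tau}(b_t(x_t)-\rho)$ and more than $B-1$ has been consumed. So (15) is at least $vB-O(R_T)$, which by (9) is at least $\mathbb E[\mathrm{OPT}]-O(R_T)$.

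#### 5) Combining the bounds

Average (13) and the bound for Algorithm 2 with weights $\alpha^\star/\alpha$ and $1-\alpha^\star/\alpha$. Both bounds are at least $\mathbb E[\mathrm{SURV}]-O(R_T)$. The resulting coefficient of $\mathbb E[\mathrm{OPT}]$ is

$$\frac{\theta}{\rho\alpha}+1-\frac{\alpha^\star}\alpha=1-\frac{\Lambda+\delta/(2\rho)}\alpha .\qquad∎$$

## Appendix II. Proofs of lower bounds

### A. Proof of Theorem 3

#### 1) An inequality satisfied by every schedule

Use requests with $\mathcal X_t=[0,1]$, $f_t(x)=p_tx$ and $b_t(x)=\delta+qx$, where $p_t\in[0,1]$ is a price. Represent a schedule by its scaled lifetime $e=\tau/T$ and by the function $y(s)=x_{\lfloor sT\rfloor+1}$ for $0\le s<e$, with $y=0$ afterwards. Feasibility means

$$\delta e+q\int_0^1y\le\rho. \tag{16}$$

Put $s_i=\rho W(i)$ and $D_i=\rho q^i$, so that $D_i=s_{i+1}-s_i=\rho-\delta s_i$. For $0\le i<K$, *block $i$* is $J_i=[s_i,s_{i+1})\cap[0,1)$. These blocks partition $[0,1)$. Block $i$ has length $\kappa_iD_i$, where $\kappa_i=\min\{1,\alpha^\star-i\}$. Round $t$ belongs to the block containing $(t-1)/T$.

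Set $z_K=0$, and for $0\le i<K$ define

$$a_i=\frac1{D_i}\int_{J_i}y,\qquad z_i=\Big(1-\frac q{D_i}\int_0^{s_i}y\Big)^+ .$$

Thus $a_i$ measures use during block $i$, and $z_i$ measures health at its start relative to a battery that has only idled. Note that $z_0=1$.

**Lemma 3.** Every schedule satisfies $a_i\le z_i-z_{i+1}$ for $0\le i<K$.

*Proof.* First we show $a_i\le z_i$. If $e\le s_i$, then $a_i=0$. Otherwise $y\le\delta+qy$ and (16) give

$$D_ia_i\le\int_{s_i}^e(\delta+qy)\le\rho-\delta s_i-q\int_0^{s_i}y\le D_iz_i .$$

This settles the case $z_{i+1}=0$. If $z_{i+1}>0$, then $D_{i+1}=qD_i$ gives

$$z_{i+1}=1-\frac1{D_i}\int_0^{s_i}y-a_i\le z_i-a_i.\qquad∎$$

#### 2) Rising prices force use in every block

Fix $\xi\in(0,1)$. For $1\le i\le K$, let $\Gamma^i$ have price $\xi^K$ in each block $j<i$ and price $\xi^{K-j}$ in each block $j\ge i$. Prices rise at every block boundary in $\Gamma^1$ and are constant in $\Gamma^K$. Below, $o(1)$ refers to $T\to\infty$ with $\xi$ fixed.

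We claim that on $\Gamma^i$, every $\alpha$-competitive algorithm has

$$\mathbb E[a_j]\ge\frac{\kappa_j}\alpha-\frac\xi{D_j}-o(1)\qquad\text{for }j=0\text{ and for }i\le j<K. \tag{17}$$

Let $p$ be the price in block $j$, and replace all prices after that block by zero. The algorithm is online, so this does not change the distribution of $a_j$. Earlier prices are at most $\xi p$, so

$$\mathrm{ALG}\le p(\xi T+D_ja_jT+1).$$

Since $\delta s_j+D_j=\rho$, an offline schedule can idle until block $j$ and then play $x=1$ in all but $O(1)$ of its rounds. Hence $\mathrm{OPT}\ge p(\kappa_jD_jT-O(1))$. Definition 1 now gives (17).

#### 3) The competitive ratio

Lemma 3 gives $\sum_ja_j\le1$, and $\sum_j\kappa_j=\alpha^\star$. Summing (17) on $\Gamma^1$ yields $1\ge\alpha^\star/\alpha-O(\xi)-o(1)$. Letting $T\to\infty$ and then $\xi\to0$ proves $\alpha\ge\alpha^\star$.

#### 4) The loss

For $1\le i<K$, the variable $z_i$ depends only on rounds in blocks before $i$. It therefore has the same distribution on $\Gamma^i$ and on $\Gamma^K$. Applying Lemma 3 and (17) on $\Gamma^i$ gives

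$$\mathbb E[z_i]\ge\sum_{j\ge i}\mathbb E[a_j]\ge\frac{\alpha^\star-i}\alpha-O(\xi)-o(1). \tag{18}$$

On $\Gamma^K$, Lemma 3 and summation by parts give

$$\int_0^1y=\sum_{i=0}^{K-1}D_ia_i\le\rho-\sum_{i=1}^{K-1}(D_{i-1}-D_i)z_i. \tag{19}$$

The coefficients $D_{i-1}-D_i$ are positive, and

$$\sum_{i=1}^{K-1}(D_{i-1}-D_i)(\alpha^\star-i)=\int_0^{\alpha^\star}(D_0-D_{\lfloor u\rfloor})\,du=\rho\alpha^\star-1=\rho\Lambda .$$

Substituting (18) into (19) shows that on $\Gamma^K$,

$$\mathbb E[\mathrm{ALG}]\le\xi^K\rho T\big(1-\Lambda/\alpha+O(\xi)+o(1)\big).$$

The constant sequence $\Gamma^K$ is i.i.d., and it has $\mathrm{OPT}\ge\xi^K\lfloor\rho T\rfloor$. Letting $T\to\infty$ and then $\xi\to0$ shows that the loss is at least $\Lambda/\alpha$. ∎

### B. Proof of Proposition 1

Fix $\xi<1/(\alpha\alpha_{\det})$. Run the deterministic algorithm on any $\Gamma^i$, whose prices are all at most $\xi$. Let $\tau=eT$ be its lifetime.

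Now change every price after round $\tau+1$ to 1. The algorithm still retires at the same time, so it earns at most $\xi T$. Offline, it is feasible to idle and then play $x=1$ in the last $\lfloor T/\alpha_{\det}\rfloor$ rounds. Competitiveness therefore gives

$$\min\{1-e,\;1/\alpha_{\det}\}\le\alpha\xi+o(1).$$

By the choice of $\xi$, we have $e\ge1-\alpha\xi-o(1)$. Then (16) shows that on $\Gamma^i$,

$$\int_0^1y\le\frac1{\alpha_{\det}}+\frac{\delta\alpha\xi}q+o(1). \tag{20}$$

On $\Gamma^1$, (17) gives $\int_0^1y\ge1/\alpha-K\xi-o(1)$. Comparing with (20) and letting $\xi\to0$ proves $\alpha\ge\alpha_{\det}$. On $\Gamma^K$, comparing (20) with $\mathrm{OPT}\ge\xi^K\lfloor\rho T\rfloor$ gives the bound on the loss. ∎

## Appendix III. Proofs for learning-augmented algorithm

### A. Consistency and robustness

Theorem 2 with $\alpha=\alpha^\star$ applies to Algorithm 1. The expected reward of Algorithm 3 is therefore at least

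$$\Big(1-\frac{\alpha^\star}{\alpha_\epsilon}\Big)\mathrm{ADV}+\frac1{\alpha_\epsilon}\sum_tM_t-O(R_T).$$

Robustness follows from $\sum_tM_t\ge\mathrm{OPT}$. Consistency follows from $\sum_tM_t\ge\mathrm{ADV}$ and

$$1-\frac{\alpha^\star-1}{\alpha_\epsilon}\ge\frac1{1+\epsilon}.$$

### B. Necessity

Consider a $(1+\epsilon)$-consistent, $\alpha$-robust algorithm. Use the requests of Appendix II, with advice that plays $x=1$ for the first $\lfloor\rho T\rfloor$ rounds and then retires. This advice does not depend on the prices, so the arguments of Appendix II apply unchanged. In particular, $\alpha\ge\alpha^\star$.

Take $\Gamma^1$ and set the prices after block 0 to zero. Then $\mathrm{ADV}=\xi^K\lfloor\rho T\rfloor$ and $\mathrm{ALG}\le\xi^K(\rho Ta_0+1)$. Consistency forces $\mathbb E[a_0]\ge1/(1+\epsilon)-o(1)$. The algorithm is online, so the same bound holds on $\Gamma^1$ itself.

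Combining this with Lemma 3 and with (17) for $j\ge1$ gives

$$1\ge\frac1{1+\epsilon}+\frac{\alpha^\star-1}\alpha-O(\xi)-o(1).$$

In the limit, $\alpha\ge(1+1/\epsilon)(\alpha^\star-1)$. Hence $\alpha\ge\alpha_\epsilon$.

Finally, suppose the algorithm is deterministic and $\alpha$ is finite. Then (20) holds on $\Gamma^K$, where $\mathrm{ADV}=\xi^K\lfloor\rho T\rfloor$. Letting $T\to\infty$ and then $\xi\to0$, consistency requires $1+\epsilon\ge\rho\alpha_{\det}$. This completes the proof of Theorem 4. ∎
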